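# PURE EQUILIBRIA BEYOND THE NEAR-POTENTIAL BOUND IN BINARY CONGESTION GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study binary programming games in which $N$ agents compete for $K$ items through nondecreasing congestion costs of arbitrary steepness. The agents also interact through a perturbation in which each agent changes another's incentives by at most $\lambda$. Near-potential theory guarantees only a pure profile with Nash gap $O(\lambda N)$. We prove that gap $O(\lambda\sqrt{N(K+\log N)})$ is attainable when the feasible sets are matroids and each agent's perturbation is affine in its own decision, even with agent-specific congestion costs. This is optimal up to a constant for $\log N\le K\le N/2$. For arbitrary feasible sets and perturbations, with common congestion costs, the bound holds with an additional term $\lambda K(2K+1)^K$. Exponential dependence on $K$ is necessary: one knapsack constraint per agent and $O(\log N)$ items can force gap $\lambda N/8$. We also sharpen the bound for pairwise perturbations, and give a randomized polynomial-time algorithm for antisymmetric bilinear perturbations of matroid games with common costs.

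## 1 INTRODUCTION

Agents that select targets, channels or projects usually interact in two ways. Congestion is strong but structured, since one additional user can make an item worthless. Other interactions, such as rivalry between firms or unequal interference between transmitters, are individually weak but need not be reciprocal. They can destroy every pure Nash equilibrium.

The standard response is to measure the distance $\delta$ to a potential game (Candogan et al., 2013). A minimizer of the nearby potential is then a pure $\delta$-equilibrium. Anonymous (2026) builds a decentralized local search for binary games on this framework and tests it on congestion games with antisymmetric competition. In such games, however, $\delta$ accumulates over opponents. Interactions of size $\lambda$ can give $\delta$ of order $\lambda N$. Under the mean-field scaling $\lambda=1/N$, the guarantee does not improve as the population grows.

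The theory of Lipschitz games does exploit cancellation among opponents (Azrieli & Shmaya, 2013). It requires every interaction to be weak, so steep congestion makes its bound vacuous. Neither theory answers a question that precedes the design of any learning rule: how accurate a pure equilibrium is there to be learned?

We answer this question by sampling a profile from a suitable fractional equilibrium and then repairing its loads. Sampling controls the weak interactions, and the repair controls congestion. The main lemma shows that restoring all $K$ expected loads exactly requires moving only $O(\sqrt{NK})$ agents, whatever the feasible sets are. Our contributions are the following.

**A square-root bound for every steepness.** For nondecreasing costs, matroid constraints and perturbations affine in the agent's own decision, some pure profile has gap $O(\lambda\sqrt{N(K+\log N)})$. For $\log N\le K\le N/2$ this order is optimal even without congestion. For arbitrary constraints and common nondecreasing costs, one additive term independent of $N$ suffices (Theorem 1).

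**Pairwise interactions and computation.** If the perturbation is pairwise and each agent has at most $M$ decisions, the leading term improves to $O(\lambda(\sqrt{N\log(NM)}+K))$ (Theorem 2). For antisymmetric bilinear perturbations, matroid constraints and common costs, the bound of Theorem 1 is attained in randomized polynomial time (Theorem 3).

**The limits of robustness.** An exact potential for the strong interactions is not enough. The gap can be $\lambda N/8$ with knapsack constraints on $O(\log N)$ items, with singleton decisions on $N$ items, or with two items whose costs decrease in the load (Theorem 4).

These results concern existence and centralized computation. We do not claim that better-response dynamics reach the profiles we construct.

## 2 RELATED WORK

**Potential and congestion games.** Exact pure equilibria exist in congestion games (Rosenthal, 1973) and all finite potential games (Monderer & Shapley, 1996). They also exist with agent-specific nondecreasing costs for singleton decisions (Milchtaich, 1996) and matroids (Ackermann et al., 2009). Letting $\lambda\to0$ in Theorem 1 recovers the congestion results for nondecreasing costs.

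**Large games.** Purification by independent sampling appears in Kalai (2004). The closest result to ours is that of Azrieli & Shmaya (2013), which gives gap $O(\lambda\sqrt{N\log(NM)})$ when the whole game is $\lambda$-Lipschitz. If congestion costs have increments up to $L$, their theorem applies with $\lambda+KL$ in place of $\lambda$. Our first lower bound is a block version of their random-matrix example. Finding pure approximate equilibria of Lipschitz polymatrix games is PPAD-complete for suitable parameters (Goldberg & Katzman, 2023).

**Aggregative games.** Shapley–Folkman and flow rounding give errors independent of $N$ when costs depend on others only through a few aggregates (Rashid, 1983; Daskalakis & Papadimitriou, 2015; Liu et al., 2023). Those errors scale with the steepness of the costs, and interactions that depend on identities are excluded. To our knowledge, no earlier bound of order $o(\lambda N)$ allows both arbitrary steepness and such interactions.

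**Rounding.** Combining fractional prices with polyhedral integrality follows the treatment of indivisible goods by Danilov et al. (2001). For general constraints we adapt the proximity argument of Eisenbrand & Weismantel (2020). Our pairwise rounding uses a regularized maximum in the manner of Pesenti & Vladu (2023), and its guarantee is of the type studied by Bansal (2019).

## 3 WEAKLY PERTURBED BINARY CONGESTION GAMES

Each of $N\ge2$ agents selects a vector $x_i$ from a nonempty set $\mathcal X_i\subseteq\{0,1\}^K$. Write $M=\max_i|\mathcal X_i|\le2^K$, and let $n(x)=\sum_i x_i$ be the load vector. Agent $i$ pays

$$c_i(x)=\sum_{k=1}^K x_{ik}\,d_{ik}(n_k(x))+g_i(x).\tag{1}$$

The congestion costs $d_{ik}$ are real functions on $\{1,\dots,N\}$. We set $d_{ik}(0)=d_{ik}(1)$ and $d_{ik}(N+1)=d_{ik}(N)$. The Nash gap is

$$\operatorname{gap}(x)=\max_i\max_{a\in\mathcal X_i}\big[c_i(x)-c_i(a,x_{-i})\big].$$

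**Definition 1 (Weak perturbation).** *For $\lambda>0$, the perturbation $g$ is $\lambda$-weak if every function*

$$G_{iaa'}(x)=g_i(a,x_{-i})-g_i(a',x_{-i}),\qquad a,a'\in\mathcal X_i,$$

*changes by at most $\lambda$ when one agent changes its decision.*

Terms depending only on an agent's own decision are unrestricted. We call $g$ *pairwise* if $g_i(x)=\sum_{j\ne i}g_{ij}(x_i,x_j)$. We call it *antisymmetric bilinear* if

$$g_i(x)=\Big\langle x_i,\ b_i+\sum_{j\ne i}B_{ij}x_j\Big\rangle,\qquad B_{ji}=-B_{ij}^{\top}.\tag{2}$$

The competition term in problem P4 of Anonymous (2026) has this form.

The near-potential distance $\delta$ is the smallest uniform error with which a potential reproduces all unilateral cost changes. If congestion costs are common, evaluating each $g_i$ against a fixed profile of opponents shows that $\delta\le\lambda(N-1)$.

This order is attained already for $K=1$. Take two teams of size $N/2$. An active agent of the first team pays $\lambda$ per active opponent, and an active agent of the second receives $\lambda$ per active opponent. One agent at a time, activate the first team, activate the second, deactivate the first, and deactivate the second. The cost changes along these $2N$ steps sum to $-\lambda N^2/2$, whereas potential differences sum to zero. Hence $\delta\ge\lambda N/4$.

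## 4 PURIFICATION IN BINARY GAMES

A mixed profile $p$ assigns an independent distribution $p_i$ on $\mathcal X_i$ to each agent. Let $\bar p_i$ be its mean and $y(p)=\sum_i\bar p_i$ the expected load. The *frozen game* at $p$ replaces $g_i(x)$ in (1) by $h_i(x_i)$, where

$$h_i(a)=\mathbb E_{p}\,g_i(a,x_{-i}).$$

Its Nash gap is denoted by $\operatorname{gap}^p$. Comparing deviations in the two games gives

$$\operatorname{gap}(x)\le\operatorname{gap}^p(x)+\max_{i,a,a'}\big[G_{iaa'}(x)-\mathbb E_pG_{iaa'}\big].\tag{3}$$

### 4.1 Sampling with Repair

A mixed Nash equilibrium averages the congestion costs over fluctuating loads. We instead price each item at its expected load.

**Definition 2 (Priced profile).** *A mixed profile $p$, with $y=y(p)$, is priced if there are numbers*

$$\pi_{ik}\in I_{ik}(y_k):=\big[d_{ik}(\lceil y_k\rceil),\ d_{ik}(\lfloor y_k\rfloor+1)\big]$$

*such that every $p_i$ is supported on $Y_i:=\operatorname{argmin}_{a\in\mathcal X_i}[\langle\pi_i,a\rangle+h_i(a)]$.*

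The repair takes place in the polytope

$$Q(p)=\{q:\ \operatorname{supp}q_i\subseteq\operatorname{supp}p_i\text{ for all }i,\quad y(q)=y(p)\}.$$

The distance from a pure profile to a mixed one is $\operatorname{dist}(x,q)=\sum_i(1-q_i(x_i))$.

**Algorithm 1** Sample and Repair

1. Find a priced profile $p$ (Lemma 1).
2. Draw $x_i\sim p_i$ independently.
3. Find a vertex $q$ of $Q(p)$ minimizing $\operatorname{dist}(x,q)$.
4. Round $q$ to a pure profile $x^\star$ (Lemma 3) and return it.

## 5 EQUILIBRIUM ANALYSIS

The first assumption applies throughout this section. The other three are alternatives.

**Assumption 1 (Monotone congestion).** *Every $d_{ik}$ is nondecreasing, and $g$ is $\lambda$-weak.*

**Assumption 2 (Matroid constraints).** *Each $\mathcal X_i$ consists of the independent sets, or of the bases, of a matroid. Each $g_i$ is affine in $x_i$.*

**Assumption 3 (Common costs).** *$d_{ik}=d_k$ for all $i,k$.*

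**Assumption 4 (Bounded steepness).** *$d_{ik}(n+1)-d_{ik}(n)\le L$ for all $i,k,n$.*

Assumption 2 includes cardinality budgets, exact cardinalities and one-hot decisions. Assumptions 3 and 4 allow arbitrary feasible sets. Define

$$R=\begin{cases}0&\text{under Assumption 2},\\ \lambda K(2K+1)^K&\text{under Assumption 3},\\ K^2L&\text{under Assumption 4}.\end{cases}$$

**Theorem 1 (Square-root robustness).** *There is an absolute constant $C$ such that, under Assumption 1 and any one of Assumptions 2–4, some pure profile satisfies*

$$\operatorname{gap}(x^\star)\le C\lambda\sqrt{N(K+\log N)}+R.\tag{4}$$

*Algorithm 1 returns such a profile with probability at least $1/2$.*

Under Assumption 2 or 3, the bound does not depend on the congestion costs. With $\lambda=1/N$, it tends to zero for matroid games whenever $K=o(N)$. For arbitrary constraints and common costs, it is $O(\lambda\sqrt{N\log N})$ whenever $K\le c\log N/\log\log N$, for a small absolute constant $c$.

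**Theorem 2 (Pairwise perturbations).** *Under the hypotheses of Theorem 1, if $g$ is pairwise, some pure profile satisfies*

$$\operatorname{gap}(x^\star)\le\lambda\sqrt{2N\ln(NM^2)}+2\lambda K+R.$$

**Theorem 3 (Polynomial-time computation).** *Suppose Assumptions 1, 2 and 3 all hold and $g$ has the form (2). Let the cost tables and coefficients be given as rational numbers, and the matroids by independence oracles. A randomized algorithm running in expected polynomial time returns, with probability at least $1/2$, a profile satisfying (4) with $R=0$.*

## 6 LOWER BOUNDS

**Theorem 4 (Limits of robustness).** *There are an absolute constant $c>0$ and games of the following kinds. In each, the congestion costs are common and the perturbation is $\lambda$-weak and antisymmetric bilinear.*

1. *For $1\le K\le N/2$: a game with $\mathcal X_i=\{0,1\}^K$ and no congestion, in which every profile has gap at least $c\lambda\sqrt{NK}$.*
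2. *For $N=K=4H$, $H\ge1$: a game with nondecreasing affine costs and two singleton decisions per agent, in which every profile has gap at least $\lambda N/8$.*
3. *For $N=2^{r+2}+4$ and $K=10r+9$, $r\ge1$: a game with nondecreasing affine costs and one knapsack constraint per agent, in which every profile has gap at least $\lambda N/8$.*
4. *For $N=4H$, $H\ge1$, and $K=2$: a game satisfying Assumption 2 with nonincreasing costs, in which every profile has gap at least $\lambda N/8$.*

Idle agents and unused items can be added to any of these games. Part 1 shows that the worst-case attainable gap under Assumptions 1 and 2 is $\Theta(\lambda\sqrt{NK})$ for $\log N\le K\le N/2$.

For $K\le N/2$ and $2\le M\le2^K$, parts 1 and 2 give the lower bound $\Omega(\lambda(\sqrt{N\log M}+K))$. Thus the matroid case of Theorem 2 is optimal up to a constant when $M\ge N$, and up to a factor $O(\sqrt{\log N})$ otherwise. Part 3 shows that the additive term under Assumption 3 must be $\lambda2^{\Omega(K)}$. Part 4 shows that monotonicity cannot be dropped.

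## 7 CONCLUSION

Monotone congestion of any steepness preserves the square-root cancellation of weak interactions. This holds for matroid games with perturbations affine in the agent's own decision, and for general games with common costs and few items. Knapsack budgets can destroy the cancellation with only logarithmically many items.

Three questions remain open here. The additive term for general constraints lies between $\lambda2^{\Omega(K)}$ and $\lambda2^{O(K\log K)}$. We do not know whether Theorem 2 extends to all weak perturbations. Finally, it remains to find a natural decentralized rule that reaches these profiles quickly in the setting of Theorem 3.

## REFERENCES

H. Ackermann, H. Röglin, and B. Vöcking. Pure Nash equilibria in player-specific and weighted congestion games. *Theoretical Computer Science*, 410(17), 2009.

Anonymous. Decentralized local search in near-potential binary games. Under review at ICLR 2027, 2026.

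Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research*, 38(2), 2013.

N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

Y. Cai, O. Candogan, C. Daskalakis, and C. Papadimitriou. Zero-sum polymatrix games: A generalization of minmax. *Mathematics of Operations Research*, 41(2), 2016.

O. Candogan, A. Ozdaglar, and P. A. Parrilo. Dynamics in near-potential games. *Games and Economic Behavior*, 82, 2013.

V. Danilov, G. Koshevoy, and K. Murota. Discrete convexity and equilibria in economies with indivisible goods and money. *Mathematical Social Sciences*, 41(3), 2001.

C. Daskalakis and C. H. Papadimitriou. Approximate Nash equilibria in anonymous games. *Journal of Economic Theory*, 156, 2015.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6), 1978.

F. Eisenbrand and R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms*, 16(1), 2020.

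A. Frank. Generalized polymatroids. In *Finite and Infinite Sets*. North-Holland, 1984.

P. W. Goldberg and M. Katzman. PPAD-complete approximate pure Nash equilibria in Lipschitz games. *Theoretical Computer Science*, 2023.

V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 14(2), 1980.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

E. Kalai. Large robust games. *Econometrica*, 72(6), 2004.

K. Liu, N. Oudjane, and C. Wan. Approximate Nash equilibria in large nonconvex aggregative games. *Mathematics of Operations Research*, 48(3), 2023.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

I. Milchtaich. Congestion games with player-specific payoff functions. *Games and Economic Behavior*, 13(1), 1996.

D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14(1), 1996.

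L. Pesenti and A. Vladu. Discrepancy minimization via regularization. In *SODA*, 2023.

S. Rashid. Equilibrium points of non-atomic games: Asymptotic results. *Economics Letters*, 12(1), 1983.

R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2, 1973.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A PROOFS AND ANALYSIS

### A.1 Preliminaries

Besides Kakutani's theorem and linear programming duality, we use the following results.

**(F1)** If a function $f$ of $N$ independent variables changes by at most $\lambda$ with any one variable, then $\mathbb P(f-\mathbb Ef>u)\le\exp(-2u^2/(N\lambda^2))$ for $u>0$ (McDiarmid, 1989).

**(F2)** For $v_1,\dots,v_N\in\mathbb R^K$ and independent uniform signs $\varepsilon_i$,

$$\mathbb E\sup_S\Big|\sum_i\varepsilon_i\mathbf 1_S(v_i)\Big|\le C_0\sqrt{NK},$$

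where $S$ ranges over open halfspaces and $C_0$ is absolute. This is the chaining bound for a class of VC dimension $K+1$ (Dudley, 1978; Vershynin, 2018, Section 8.3).

**(F3)** The intersection of two integral generalized polymatroids is integral (Frank, 1984). In particular, let each $P_i\subseteq\mathbb R^K$ be a matroid independence or base polytope, and let $\ell,u$ be integer vectors. Then $\{m\in\prod_iP_i:\ell\le\sum_im_i\le u\}$ has integral vertices.

**(F4)** Vectors in $[-1,1]^K$ that sum to zero can be ordered so that every partial sum lies in $[-K,K]^K$ (Grinberg & Sevast'yanov, 1980).

**(F5)** For rational polyhedra defined by inequalities of polynomial encoding length, exact separation and linear optimization are polynomially equivalent. For polytopes, either oracle also yields an optimal vertex and a decomposition of a rational point into affinely independent vertices (Grötschel et al., 1988, Chapter 6).

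An agent is *pure* in $q$ if $q_i$ is a point mass, and *mixed* otherwise. The polytope $Q(p)$ is defined by nonnegativity and $N+K$ equations. Each vertex therefore has at most $N+K$ positive coordinates, and hence at most $K$ mixed agents.

### A.2 Intermediate Results

**Lemma 1 (Existence of prices).** *Under Assumption 1 a priced profile exists. If Assumption 3 also holds, its prices can be taken common to all agents.*

*Proof.* Consider pairs $(p,\pi)$ with $\pi_{ik}\in[d_{ik}(1),d_{ik}(N)]$. They form a compact convex set. Map $(p,\pi)$ to the set of pairs $(p',\pi')$ such that $p_i'$ is supported on $Y_i$ and $\pi'_{ik}\in I_{ik}(y_k(p))$.

The correspondence $I_{ik}$ equals $\{d_{ik}(n)\}$ on $(n-1,n)$ and $[d_{ik}(n),d_{ik}(n+1)]$ at the integer $n$. By monotonicity, it has nonempty convex values and a closed graph. The objective defining $Y_i$ is continuous in $(p,\pi)$. Kakutani's theorem gives a fixed point, which is a priced profile. With common costs, use one price per item in the same argument. □

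**Lemma 2 (Repair of the loads).** *For every mixed profile $p$ and $x\sim p$,*

$$\mathbb E\min_{q\in Q(p)}\operatorname{dist}(x,q)\le2C_0\sqrt{NK}.$$

*Proof.* Draw an independent copy $x'\sim p$ and put $v_i=x_i'-x_i$. Define

$$T(x,x')=\min\Big\{\sum_it_i:\ t\in[0,1]^N,\ \sum_it_iv_i=\sum_iv_i\Big\}.$$

The program is feasible, since $t=\mathbf 1$ is allowed. Given an optimal $t$, let agent $i$ play $x_i'$ with probability $t_i$ and $x_i$ otherwise. This mixed profile has expected load $n(x')$ and distance at most $T(x,x')$ from $x$.

For fixed $x$, average these profiles over $x'$, agent by agent. Load and distance are affine in the mixed profile. The average therefore lies in $Q(p)$, at distance at most $\mathbb E_{x'}T(x,x')$ from $x$. It remains to bound $\mathbb ET$.

Linear programming duality gives

$$T(x,x')=\max_{\theta\in\mathbb R^K}\sum_i\min_{t\in[0,1]}\big[t+(1-t)\langle\theta,v_i\rangle\big]=\max_\theta\sum_i\min\{1,\langle\theta,v_i\rangle\}.$$

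For every real $u$,

$$\min\{1,u\}\le\max\{-1,\min\{1,u\}\}=\int_0^1\big(\mathbf 1[u>s]-\mathbf 1[-u>s]\big)\,ds.$$

Consequently,

$$T(x,x')\le\sup_S\sum_i\big(\mathbf 1_S(v_i)-\mathbf 1_S(-v_i)\big),$$

where $S$ ranges over open halfspaces. Each summand is odd in $v_i$, and the $v_i$ are independent and symmetric. Multiplying the summands by independent uniform signs thus leaves the distribution of the supremum unchanged. Condition on the $v_i$ and apply (F2) to $(v_i)$ and to $(-v_i)$. □

**Lemma 3 (Rounding a vertex).** *Let $p$ be as in Lemma 1 and let $q$ be a vertex of $Q(p)$. There is a pure profile $x^\star$ with $\operatorname{gap}^p(x^\star)\le R_0$ that changes the decisions of at most $\rho$ agents that are pure in $q$, where*

- *$\rho=0$ and $R_0=0$ under Assumption 2;*
- *$\rho=K(2K+1)^K$ and $R_0=0$ under Assumption 3;*
- *$\rho=0$ and $R_0=K^2L$ under Assumption 4.*

*In each case $R=\lambda\rho+R_0$.*

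*Proof.* Write $y=y(p)=y(q)$.

*Assumption 2.* By (F3), the polytope

$$P_y=\Big\{m\in\prod_i\operatorname{conv}\mathcal X_i:\ \lfloor y\rfloor\le\sum_im_i\le\lceil y\rceil\Big\}$$

is integral. Since $h_i$ is affine, $\operatorname{conv}Y_i$ is a face of $\operatorname{conv}\mathcal X_i$. Require $m_i\in\operatorname{conv}Y_i$ for all agents and $m_i=\bar q_i$ for the pure ones. These conditions define a face of $P_y$ that contains $\bar q$. Let $x^\star$ be a vertex of this face, with load $n$. Then $x_i^\star\in Y_i$, and monotonicity gives

$$d_{ik}(n_k)\le\pi_{ik}\le d_{ik}(n_k+1).\tag{5}$$

Identify decisions with sets of items. A deviation to $a$ changes agent $i$'s frozen cost by

$$\sum_{k\in a\setminus x_i^\star}d_{ik}(n_k+1)-\sum_{k\in x_i^\star\setminus a}d_{ik}(n_k)+h_i(a)-h_i(x_i^\star).\tag{6}$$

By (5), this is at least $\langle\pi_i,a-x_i^\star\rangle+h_i(a)-h_i(x_i^\star)\ge0$.

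*Assumption 4.* Give each mixed agent any decision in its support. Then $x_i^\star\in Y_i$ for all $i$, and $|n_k-y_k|\le K$ for all $k$. Each inequality in (5) holds up to an error $KL$. At most $K$ items occur in (6), so (6) is at least $-K^2L$.

*Assumption 3.* Let $F_k$ be the convex piecewise linear function with $F_k(0)=0$ and slope $d_k(n)$ on $[n-1,n]$, extended to $\mathbb R$ with its end slopes. The common price $\pi_k$ is a subgradient of $F_k$ at $y_k$. For mixed profiles $q'$, put

$$\Psi(q')=\sum_kF_k(y_k(q'))+\sum_i\mathbb E_{q_i'}h_i.$$

The subgradient inequality gives

$$\Psi(q')\ge\sum_kF_k(y_k)-\langle\pi,y\rangle+\sum_i\min_{a\in\mathcal X_i}\big[\langle\pi,a\rangle+h_i(a)\big],$$

with equality on $Q(p)$. Thus $q$ minimizes $\Psi$ over all mixed profiles. On pure profiles, $\Psi$ is Rosenthal's potential for the frozen game, so its minimizers among pure profiles have $\operatorname{gap}^p=0$.

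Among these minimizers choose $x^\star$ so that

$$D=\{i:\ i\text{ is pure in }q,\ x_i^\star\ne\bar q_i\}$$

has minimum size. Suppose that $|D|>K(2K+1)^K$. Let $n=n(x^\star)$, and let $w^\circ$ be $n-y$ rounded coordinatewise toward zero.

List the vectors $x_i^\star-\bar q_i$ for $i\in D$, together with $|w_k^\circ|$ copies of $-\operatorname{sign}(w_k^\circ)e_k$ for each $k$. Their sum is the integer vector

$$(n-y-w^\circ)-\sum_{i\text{ mixed}}(x_i^\star-\bar q_i).$$

Its maximum norm is less than $K+1$, and so at most $K$. Append $K$ auxiliary vectors from $\{-1,0,1\}^K$ to make the total zero, and order the list by (F4).

The partial sums take at most $(2K+1)^K$ values, so one value occurs at least $K+1$ times. Cutting the list cyclically at these positions gives $K+1$ nonempty blocks with zero sum. One block contains no auxiliary vector. The listed unit vectors cannot cancel each other, so this block contains the vectors of a nonempty set $D'\subseteq D$. Moreover, each coordinate of $w=\sum_{i\in D'}(x_i^\star-\bar q_i)$ lies between $0$ and $n_k-y_k$.

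Exchange the decisions of the agents in $D'$ between $x^\star$ and $q$. This produces a pure profile $\tilde x$ with load $n-w$ and a mixed profile $\tilde q$ with load $y+w$. By convexity,

$$F_k(n_k-w_k)+F_k(y_k+w_k)\le F_k(n_k)+F_k(y_k).$$

The sum of the $h_i$ terms is unchanged, so $\Psi(\tilde x)+\Psi(\tilde q)\le\Psi(x^\star)+\Psi(q)$. Since $\Psi(\tilde q)\ge\Psi(q)$, the profile $\tilde x$ also minimizes $\Psi$ among pure profiles. It has a smaller set $D$, a contradiction. □

### A.3 Proof of Theorem 1

Run Algorithm 1 and put $u=\lambda\sqrt{N\ln(4NM^2)/2}$. There are at most $NM^2$ triples $(i,a,a')$. By (F1) and a union bound, with probability at least $3/4$ the sample satisfies

$$G_{iaa'}(x)-\mathbb E_pG_{iaa'}\le u\qquad\text{for all }i,a,a'.$$

By Lemma 2 and Markov's inequality, $\operatorname{dist}(x,q)\le8C_0\sqrt{NK}$ with probability at least $3/4$. Both events hold with probability at least $1/2$.

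An agent whose decisions in $x$ and $x^\star$ differ is mixed in $q$, or is pure in $q$ and disagrees with $x$, or is one of the at most $\rho$ agents in Lemma 3. On the two events, the number of such agents is at most

$$\min\{K,N\}+8C_0\sqrt{NK}+\rho.$$

Each changes $G_{iaa'}$ by at most $\lambda$. Since $\min\{K,N\}\le\sqrt{NK}$, inequality (3) gives

$$\operatorname{gap}(x^\star)\le u+(8C_0+1)\lambda\sqrt{NK}+\lambda\rho+R_0.$$

Using $M\le2^K$ proves (4). □

### A.4 Proof of Theorem 2

Take $p$ from Lemma 1, and regard mixed profiles as vectors with coordinates $q_j(s)$, $s\in\mathcal X_j$. Because $g$ is pairwise and $\lambda$-weak, each triple $\tau=(i,a,a')$ has a representation

$$G_\tau(x)=\text{const}+\sum_j\gamma_\tau(j,x_j),\qquad|\gamma_\tau(j,s)|\le\lambda/2.$$

For $\eta>0$, let $q$ minimize over $Q(p)$ the function

$$\Theta(q)=\frac1\eta\ln\sum_\tau e^{\eta\langle\gamma_\tau,q-p\rangle}+\frac{\eta\lambda^2}2\sum_{j,s}q_j(s)(1-q_j(s)).$$

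Let $f$ be the number of coordinates of $q$ in $(0,1)$. At most $f/2$ agents are mixed. Let $V$ be the space of directions that are supported on these coordinates and preserve each agent's total probability and all loads. Then $\dim V\ge f/2-K$. Small moves in either sense along $V$ stay in $Q(p)$, so the Hessian of $\Theta$ is positive semidefinite on $V$.

The Hessian of the first term is bounded above by $\eta$ times a convex combination of the matrices $\gamma_\tau\gamma_\tau^\top$. Its trace on $V$ is at most $\eta\lambda^2f/4$. The Hessian of the second term has trace $-\eta\lambda^2\dim V$ there. Hence $\dim V\le f/4$, which gives $f\le4K$. At most $2K$ agents are therefore mixed.

Furthermore,

$$\max_\tau\langle\gamma_\tau,q-p\rangle\le\Theta(q)\le\Theta(p)\le\frac{\ln(NM^2)}\eta+\frac{\eta\lambda^2N}2.$$

Choose $\eta$ to minimize the right side, which then equals $\lambda\sqrt{2N\ln(NM^2)}$.

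Take a vertex of the smallest face of $Q(p)$ containing $q$. It agrees with $q$ on every agent that is pure in $q$. Applying Lemma 3 to this vertex gives a profile $x^\star$ that differs from $q$ on at most $2K+\rho$ agents. Each contributes at most $\lambda$ to any functional $\gamma_\tau$. Inequality (3) completes the proof. □

### A.5 Proof of Theorem 3

Let $P=\prod_i\operatorname{conv}\mathcal X_i$. The greedy algorithm optimizes over $P$, so (F5) applies. Let $B$ be the antisymmetric block matrix with blocks $B_{ij}$ and zero diagonal blocks. With $F_k$ as in Lemma 3, define

$$\varphi(m)=\sum_kF_k\Big(\sum_im_{ik}\Big)+\langle b,m\rangle,\qquad W(m)=\varphi(m)-\min_{m'\in P}\big[\varphi(m')+\langle Bm,m'\rangle\big].$$

A gap function of this kind is used for zero-sum polymatrix games by Cai et al. (2016). The function $W$ is convex and polyhedral. It is nonnegative on $P$ because $\langle Bm,m\rangle=0$. If $m$ is the mean of a mixed profile, the bracket is the corresponding function $\Psi$, written in terms of means. The mean of the profile from Lemma 1 is therefore a zero of $W$.

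The inner minimization is a linear program over the epigraph of $\varphi$ on $P$, whose vertices have polynomial encoding length. Solving it evaluates $W$ and supplies a supporting affine function of polynomial encoding length. By (F5), a zero $m\in P$ can be computed in polynomial time. Decompose each $m_i$ into at most $K+1$ feasible decisions to obtain a mixed profile $p$.

Since $m$ minimizes $\varphi+\langle Bm,\cdot\rangle$ over $P$, there are subgradients $\pi_k$ of $F_k$ at $y_k(p)$ such that $m_i$ minimizes $\langle\pi+b_i+(Bm)_i,\cdot\rangle$ over $\operatorname{conv}\mathcal X_i$. Every decision in the decomposition of $m_i$ does so too. Thus $p$ is priced, with common prices.

Sampling takes expected polynomial time, and Step 3 is an explicit linear program of polynomial size. For Step 4, consider the face of $P_y$ on which the pure agents of $q$ are fixed. The function $\Psi$ is affine on this face and attains its global minimum at $\bar q$. Compute a vertex of the face minimizing $\Psi$. By (F3) it is a pure global minimizer, so it satisfies the conclusion of Lemma 3 with $\rho=R_0=0$. The proof of Theorem 1 now applies. □

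## B PROOF OF THEOREM 4

### B.1 Part 1

For every odd $m$, there is a matrix $Z\in\{\pm1\}^{m\times m}$ such that

$$\|Z\sigma\|_1\ge m^{3/2}/128\qquad\text{for all }\sigma\in\{\pm1\}^m.\tag{7}$$

If $m<4096$, any matrix works because every entry of $Z\sigma$ is odd. Otherwise choose $Z$ uniformly at random. For fixed $\sigma$, the entries of $Z\sigma$ are independent and take each value with probability at most $m^{-1/2}$. An entry has magnitude at most $\sqrt m/64$ with probability at most $1/64+m^{-1/2}\le1/32$. The probability that some $\sigma$ has at least $m/2$ such entries is at most $2^m2^m32^{-m/2}<1$. This proves (7).

Let $m$ be the largest odd integer not exceeding $N/(2K)$, so that $m\ge N/(6K)$. Form two teams, each indexed by $\{1,\dots,K\}\times\{1,\dots,m\}$, and give all remaining agents zero cost. Encode decisions by signs $2x-1$. Agent $(k,u)$ of the first team chooses $(\alpha_{kul})_{l\le K}$, and agent $(l,v)$ of the second chooses $(\beta_{lvk})_{k\le K}$. For each such pair, the first agent pays the second

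$$\tfrac\lambda4Z_{uv}\,\alpha_{kul}\,\beta_{lvk}.$$

Each pair interacts through one product of signs, so the perturbation is $\lambda$-weak. It has the form (2) up to terms independent of the agent's own decision, which do not affect gaps.

At any profile the costs sum to zero. The sum of all agents' best deviation gains is therefore minus the sum of their minimum costs. Every minimum cost is nonpositive, and that of agent $(k,u)$ in the first team is

$$-\tfrac\lambda4\sum_l\Big|\sum_vZ_{uv}\beta_{lvk}\Big|.$$

By (7), the gains sum to at least $\lambda K^2m^{3/2}/512$. One of the $2Km$ team members can gain at least $\lambda K\sqrt m/1024\ge\lambda\sqrt{NK}/(1024\sqrt6)$. □

### B.2 Parts 2–4

Take two teams of $2H$ agents, each agent having a state $z_i\in\{0,1\}$. Let $H+s$ and $H+t$ count the agents in state 1 in the first and second team. Put $J=\lambda H/2=\lambda N/8$.

An agent of the first team pays $\lambda tz_i$, and an agent of the second pays $-\lambda sz_i$. In every construction, $z_i$ is one coordinate of $x_i$ and all further terms of $g_i$ are linear in $x_i$ alone. The perturbation is thus $\lambda$-weak and has the form (2).

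**Lemma 4 (No stationary point).** *On $\{-H,\dots,H\}^2$, let*

$$U_1=-J|s|+\lambda st,\qquad U_2=-J|t|-\lambda st.$$

*At every point, a unit step in $s$ lowers $U_1$ by at least $J$, or a unit step in $t$ lowers $U_2$ by at least $J$.*

*Proof.* If $s=0$, the two steps in $s$ gain $J\pm\lambda t$, and one of these is at least $J$. The case $t=0$ is the same.

If $st>0$, then $U_2=-(J+\lambda|s|)|t|$, so increasing $|t|$ works unless $|t|=H$. In that case $U_1=J|s|$, and decreasing $|s|$ works. If $st<0$, exchange the roles of the two coordinates. □

**Part 4.** An agent of team $k\in\{1,2\}$ uses item $k$ in state 1 and nothing in state 0. Let $d_k(n)=J$ for $n\le H$ and $d_k(n)=-J$ for $n>H$. A unilateral switch changes the agent's cost by the corresponding change of $U_1$ or $U_2$. Lemma 4 proves the claim.

**Penalties from affine costs.** For parts 2 and 3, divide each team into $H$ *early* agents, who pay an additional $Jz_i$, and $H$ *late* agents, who pay $-Jz_i$. We use congestion to force the early agents into state 1 before the late ones.

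Consider a form $\ell(z)=\sum_{i\in A}z_i-\sum_{i\in A'}z_i$ with $A$ and $A'$ disjoint. Create an item used by the agents of $A$ in state 1 and by those of $A'$ in state 0. Its load is $\ell+|A'|$. With cost $d(n)=w(n-|A'|-1)$, where $w>0$, its contribution to Rosenthal's potential is a constant plus the penalty

$$w\,\ell(\ell-1)/2.$$

The penalty vanishes exactly when $\ell\in\{0,1\}$. Call a profile *valid* if all penalties vanish. For each team we construct forms, arranged in ordered levels, with two properties.

**(V1)** At the first level containing a positive penalty, some agent can switch so as to lower that level's total penalty by at least its weight $w$, without changing earlier levels.

**(V2)** In a valid profile, a late agent is in state 1 only if all early agents of its team are. The team's count can be moved by one in either direction, within $[0,2H]$, by a single switch that preserves validity.

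Choose the weights from the last level to the first. Make each weight exceed $J$ plus the largest possible change, under one switch, of an agent's perturbation cost and all later penalties. By (V1), every invalid profile has gap at least $J$. By (V2), every unit step in Lemma 4 is available at a valid profile and changes the mover's cost exactly as it changes $U_1$ or $U_2$. Hence valid profiles also have gap at least $J$.

**Part 2.** Number a team's agents $1,\dots,2H$, with the first $H$ early. Use the forms $z_{j-1}-z_j$, one per level, in increasing order of $j\ge2$. A positive penalty is removed by setting $z_j=0$, which gives (V1). Valid profiles are the nonincreasing sequences, which gives (V2).

Each state uses at most one item. Replace every empty decision by a shared item of zero cost. Each agent now has two singleton decisions, and $4H-1$ items are used.

**Part 3.** Let $H=2^r+1$. Each team has four *gate* agents with states $z_1,\dots,z_4$. Its first three levels are $z_1-z_2$, $z_2-z_3$ and $z_3-z_4$, which satisfy (V1) as before.

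Attach one binary counter to the pair $(z_{\rm in},z_{\rm out})=(z_1,z_2)$ and another to $(z_3,z_4)$. The first counter and its gates are early, and the others are late. A counter has $2^{r-1-j}$ agents of type $j$, for $0\le j<r$. Let $a_j$ count those in state 1. For $j=r-1,\dots,0$, in this order, add a level containing the two forms

$$\ell_j=a_j-\sum_{h>j}a_h-z_{\rm out},\qquad\ell_j'=z_{\rm in}-a_j+\sum_{h>j}a_h.$$

Suppose the gate penalties vanish, and put $e=z_{\rm in}-z_{\rm out}\in\{0,1\}$. Since $\ell_j+\ell_j'=e$, level $j$ has zero penalty exactly when $0\le\ell_j\le e$.

If $\ell_j<0$, then $a_j<\sum_{h>j}a_h+1\le2^{r-1-j}$, so $a_j$ can be increased. If $\ell_j>e$, then $a_j\ge1$, so it can be decreased. In either case, one of the two penalties drops by at least $w$ and the other does not rise. Agents of type $j$ occur in no earlier level. This proves (V1).

Now consider a valid profile. If both gates of a counter are 0, downward induction on $j$ shows that all its agents are in state 0. If both are 1, it shows that all are in state 1.

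If $e=1$, the $\ell_j$ are bits and $\sum_{h\ge j}a_h=2\sum_{h>j}a_h+\ell_j$. The counter therefore has $\sum_j2^j\ell_j$ agents in state 1. To increase this number, take the lowest zero bit $j$ and raise $a_j$. This is possible because $a_j=\sum_{h>j}a_h<2^{r-1-j}$, and it sets bit $j$ and clears the lower bits. To decrease the number, lower $a_j$ at the lowest nonzero bit.

Switching $z_{\rm in}$ connects the state with both gates 0 to the state with $e=1$ and all bits 0. Switching $z_{\rm out}$ connects the state with $e=1$ and all bits 1 to the state with both gates 1. Together with the order of the gates, this proves (V2). The two teams use $8r+6$ items so far.

It remains to express each agent's choice by one knapsack constraint. Its two decisions $S^0,S^1$ are disjoint and have at most $r+1$ items each. Using two shared pools with $2r+3$ zero-cost items in total, pad them to sizes $r+1$ and $r+2$, respectively.

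Give the agent budget $(r+1)(r+2)$. Items of $S^0$ weigh $r+2$, items of $S^1$ weigh $r+1$, and all other items exceed the budget. Since $r+1$ and $r+2$ are coprime, only $S^0$ and $S^1$ exhaust the budget. Let $z_i$ be the indicator of one fixed item of $S^1$.

Finally, add a linear private reward per unit of weight. Choose it so large that any decision leaving part of the budget unused admits a deviation gaining more than $J$. The reward is equal on $S^0$ and $S^1$, so the preceding argument covers all other profiles. The game has $N=2^{r+2}+4$ agents and $K=10r+9$ items, and every profile has gap at least $\lambda N/8$. □
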